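# A Short Proof of a Corrected Strong Duality Theorem for Multiobjective *B*-vex Programs with *n*-Set Functions

Claude

*Autonomous unpublished manuscript*

For multiobjective programs with differentiable *B*-vex *n*-set functions on a finite atomless measure space, we give a short proof that every regular, properly efficient solution yields an efficient solution of the Wolfe dual with the same objective value. The strong duality theorem of Bector and Singh asserts in addition that this dual solution is *properly* efficient. That clause is false, even for affine functions. We prove all the other clauses, with one regularity hypothesis fewer, and we recover proper efficiency, with an explicit constant, when the ratios of the *B*-weighted dual weights are required to be bounded.

## 1. INTRODUCTION

The differential calculus of set functions used in optimization is due to Morris [9]. Corley [5] carried it over to *n*-set functions and obtained a multiplier rule for a single objective, and Zalmai [14] studied sufficiency and duality under generalized convexity. Such multiplier rules are customarily derived from Lyapunov's convexity theorem or an extension of it; see, for example, Dorosiewicz [6]. Bector and Singh [1] treated several *B*-vex objectives. Their main result [1, Theorem 4.2] says that a properly efficient solution satisfying two regularity conditions, H-1 and H-2, gives

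- (a) a feasible solution of a Wolfe-type [13] dual, with strictly positive weights and the same objective value, which is
- (b) efficient for the dual, and even
- (c) properly efficient for the dual.

Their argument passes to *p* scalar problems in the manner of Chankong and Haimes [3], applies Corley's rule to each, and adds the results. This requires all *p* problems to be regular, although H-2 provides only one.

The theorem cannot be proved as stated, because (c) is false (Example 5.1). In this paper we prove (a) and (b) without H-2, and we prove (c) under a bound on the ratios of the dual weights (Theorem 4.2). The multipliers come from a single separation in a finite-dimensional space. We use no scalar subproblems, no earlier multiplier rule, and no form of Lyapunov's theorem for vector measures. The only measure-theoretic tool is that an atomless scalar measure takes all intermediate values.

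Several ingredients are borrowed. Changing a set on finitely many small pieces is the needle variation of optimal control [10]. Adding a multiple of the sum of the objectives to each objective is the device behind Tchebycheff-type characterizations of proper efficiency [4, 8, 12]. The weak duality computation is that of [1], and the passage from positive weights to a trade-off bound is Geoffrion's [7]. For convex programs with point functions, strong duality is often stated with an efficient dual solution; see, for example, Boţ and Wanka [2]. Our contribution is the direct proof, the removal of H-2, and the correction of (c).

## 2. NOTATION, DEFINITIONS, AND PRELIMINARIES

Let $(X,A,\mu)$ be a finite atomless measure space. Let $\Omega$ be the disjoint union of $n$ copies of $X$, with the induced measure, again written $\mu$. We identify $S=(S_1,\dots,S_n)\in A^n$ with the subset of $\Omega$ whose part in the $r$th copy is $S_r$. Then

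$$d(R,S)=\Big[\sum_{r=1}^n\mu(R_r\Delta S_r)^2\Big]^{1/2}\leqq\mu(R\Delta S).$$

We write $I_S$ for the indicator of $S$ and $\langle g,h\rangle=\int_\Omega gh\,d\mu$. Between vectors, $\leqq$ and $<$ are meant in every component.

DEFINITION 2.1. A function $F:A^n\to\mathbb R$ is *differentiable* if for each $S$ there is $DF_S\in L_1(\Omega)$ with

$$F(R)=F(S)+\langle DF_S,I_R-I_S\rangle+o(d(R,S)).$$

We call $T$ *stationary* for $F$ if $\langle DF_T,I_S-I_T\rangle\geqq0$ for all $S\in A^n$.

The restrictions of $DF_S$ to the $n$ copies of $X$ are the partial derivatives of [1]. Stationarity is equivalent to the $n$ partial inequalities used there: add them, or conversely vary one component at a time.

DEFINITION 2.2. Given $B:A^n\times A^n\to(0,\infty)$, a differentiable $F$ is *$B$-vex* if

$$B(R,S)[F(R)-F(S)]\geqq\langle DF_S,I_R-I_S\rangle\qquad\text{for all }R,S.$$

It is *strictly $B$-vex* if the inequality is strict whenever $d(R,S)>0$. The case $B\equiv1$ is convexity.

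The primal problem is

$$\text{(VP)}\qquad\text{V-minimize } Q(S)=(Q_1(S),\dots,Q_p(S))\quad\text{subject to } Q_{ij}(S)\leqq0,\quad S\in A^n,$$

where $1\leqq i\leqq p$ and $1\leqq j\leqq m$. All the $Q_i$ and $Q_{ij}$ are assumed differentiable. We take $p\geqq2$; for $p=1$ the same proofs apply, and proper efficiency is just optimality. For a matrix $Y=(y_{ij})$ with rows $y^i$, put

$$L_i(S,y^i)=Q_i(S)+\sum_j y_{ij}Q_{ij}(S),\qquad L(S,Y)=(L_1(S,y^1),\dots,L_p(S,y^p)).$$

DEFINITION 2.3 [7]. A feasible $S^*$ is *efficient* if every feasible $S$ with $Q(S)\leqq Q(S^*)$ has $Q(S)=Q(S^*)$. It is *properly efficient, with bound $M>0$*, if whenever $S$ is feasible and $Q_i(S)<Q_i(S^*)$, some index $k$ satisfies

$$Q_i(S^*)-Q_i(S)\leqq M[Q_k(S)-Q_k(S^*)].$$

Necessarily $Q_k(S)>Q_k(S^*)$, so proper efficiency implies efficiency. For maximization, apply these definitions to the negative of the objective.

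DEFINITION 2.4. A feasible $S^*$ is *regular* if some $\hat S\in A^n$ satisfies

$$Q_{ij}(S^*)+\langle (DQ_{ij})_{S^*},I_{\hat S}-I_{S^*}\rangle<0\qquad\text{for all }i,j.\tag{2.1}$$

It is *$k$-regular* if $\hat S$ can be chosen so that also $\langle (DQ_i)_{S^*},I_{\hat S}-I_{S^*}\rangle<0$ for all $i\ne k$.

Hypothesis H-1 of [1] is regularity, and H-2 is $k$-regularity for at least one $k$.

We use two classical facts.

(F1) (Sierpiński [11]) In a finite atomless measure space, a measurable set $E$ has measurable subsets of every measure in $[0,\mu(E)]$.

(F2) If a nonempty convex set $C\subset\mathbb R^N$ contains no vector $b<0$, then there is $w\geqq0$, $w\ne0$, with $w\cdot b\geqq0$ for all $b\in C$. This is the separation of $C$ from the open negative orthant.

## 3. OPTIMALITY CONDITIONS

No *B*-vexity is needed in this section.

LEMMA 3.1. *Let $f:A^n\to\mathbb R^N$ have differentiable components. Suppose that $f(S^*)\leqq0$ and that no $S$ satisfies $f(S)<0$. Then there is $w\geqq0$, $w\neq0$, such that $w\cdot f(S^*)=0$ and $S^*$ is stationary for $w\cdot f$.*

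*Proof.* Put $v=(1-2I_{S^*})Df_{S^*}:\Omega\to\mathbb R^N$. Since $I_S-I_{S^*}=(1-2I_{S^*})I_{S\Delta S^*}$,

$$\langle Df_{S^*},I_S-I_{S^*}\rangle=\int_{S\Delta S^*}v\,d\mu.\tag{3.1}$$

Let $Z$ be the set of rational vectors $z$ for which $\{v\leqq z\}$ has positive measure. Let $C$ be the convex hull of $Z\cup\{f(S^*)\}$.

Suppose that some convex combination $b=\theta_0f(S^*)+\sum_{l=1}^q\theta_lz^l$, with $z^l\in Z$, satisfies $b<0$. Take $t\in(0,1)$ smaller than every $\mu\{v\leqq z^l\}$. By (F1), choose successively disjoint sets $E_l\subset\{v\leqq z^l\}$ with $\mu(E_l)=t\theta_l$. This is possible because the sets chosen before $E_l$ have total measure at most $t-t\theta_l$. Their union $E$ has measure at most $t$, so (3.1) and $f(S^*)\leqq0$ give

$$f(S^*\Delta E)\leqq f(S^*)+t\sum_{l=1}^q\theta_lz^l+o(t)\leqq tb+o(t).$$

For small $t$ the right side is $<0$, contrary to the hypothesis.

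Hence (F2) gives $w\geqq0$, $w\ne0$, with $w\cdot b\geqq0$ on $C$. In particular $w\cdot f(S^*)\geqq0$, and so $w\cdot f(S^*)=0$. Discard the countably many null sets $\{v\leqq z\}$ with $z$ rational and $z\notin Z$. At any remaining point $x$, every rational $z\geqq v(x)$ belongs to $Z$, and letting $z\to v(x)$ gives $w\cdot v(x)\geqq0$. Stationarity now follows from (3.1). ∎

THEOREM 3.1 (Necessary Conditions). *Let $S^*$ be a regular, properly efficient solution of* (VP). *Then there are $\lambda^*>0$ and $Y^*\geqq0$ such that $y^*_{ij}Q_{ij}(S^*)=0$ for all $i,j$, and $S^*$ is stationary for $\sum_i\lambda_i^*L_i(\cdot,y^{*i})$.*

*Proof.* Let $M$ be the bound in Definition 2.3, and put

$$\delta_i(S)=Q_i(S)-Q_i(S^*),\qquad g_i=\sum_{k=1}^p(\delta_k+M\delta_i).$$

Given a feasible $S$, choose $i$ so that $\delta_i(S)$ is largest. Every term $\delta_k(S)+M\delta_i(S)$ is then nonnegative: this is clear if $\delta_k(S)\geqq0$, and it follows from proper efficiency if $\delta_k(S)<0$. Thus $g_i(S)\geqq0$.

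Consequently no $S$ makes all the $g_i$ and all the $Q_{ij}$ negative. Lemma 3.1 gives $w_i,u_{ij}\geqq0$, not all zero, such that $\sum u_{ij}Q_{ij}(S^*)=0$ and $S^*$ is stationary for

$$\sum_iw_ig_i+\sum_{i,j}u_{ij}Q_{ij}=\sum_i\lambda_i^*\delta_i+\sum_{i,j}u_{ij}Q_{ij},\qquad\text{where }\lambda_i^*=pMw_i+\sum_kw_k.$$

If $w=0$, then $u\neq0$. Multiplying (2.1) by $u_{ij}$ and summing would then contradict stationarity. Hence $w\ne0$, and every $\lambda_i^*$ is positive. Set $y^*_{ij}=u_{ij}/\lambda_i^*$. Each $u_{ij}Q_{ij}(S^*)$ vanishes, since these numbers are nonpositive and have sum zero. ∎

*Remark* 3.1. The same conclusion holds if $S^*$ is efficient and $k$-regular for every $k$, which is [1, Theorem 3.1]. Apply Lemma 3.1 with $\delta_i$ in place of $g_i$. If $w_k=0$, the set $\hat S$ given by $k$-regularity contradicts stationarity. So we may take $\lambda^*=w$.

## 4. DUAL PROBLEM AND DUALITY THEOREMS

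In this section we assume, as in [1], that

(B) for each $i$, the functions $Q_i,Q_{i1},\dots,Q_{im}$ are $B_i$-vex.

The dual problem of [1], in the variables $(\lambda,T,Y)$, is

$$\text{(VD)}\qquad\text{V-maximize } L(T,Y)\quad\text{subject to }\lambda>0,\ \ Y\geqq0,\ \ T\text{ stationary for }\sum_i\lambda_iL_i(\cdot,y^i).$$

THEOREM 4.1 (Weak Duality). *Assume* (B). *If $S$ is feasible for* (VP) *and $(\lambda,T,Y)$ is feasible for* (VD), *then*

$$\sum_i\lambda_iB_i(S,T)\,[Q_i(S)-L_i(T,y^i)]\geqq0.\tag{4.1}$$

*In particular, $L(T,Y)\geqq Q(S)$ implies $L(T,Y)=Q(S)$.*

*Proof.* We have $Q_i(S)\geqq L_i(S,y^i)$. Also $L_i(\cdot,y^i)$ is $B_i$-vex, being a nonnegative combination of $B_i$-vex functions. Hence

$$B_i(S,T)[Q_i(S)-L_i(T,y^i)]\geqq\langle DL_i(\cdot,y^i)_T,I_S-I_T\rangle.\tag{4.2}$$

Multiply by $\lambda_i$, sum, and use stationarity. ∎

Given $S^*$ and $c\geqq1$, let $(\mathrm{VD}_c)$ be (VD) with the additional constraints

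$$\lambda_kB_k(S^*,T)\leqq c\,\lambda_iB_i(S^*,T)\qquad\text{for all }i,k.$$

Every feasible solution of (VD) is feasible for $(\mathrm{VD}_c)$ once $c$ is large enough.

THEOREM 4.2 (Strong Duality). *Assume* (B), *and let $S^*$ be a regular, properly efficient solution of* (VP). *Then there are $\lambda^*>0$ and $Y^*\geqq0$ such that $(\lambda^*,S^*,Y^*)$ is*

(a) *feasible for* (VD), *with $L(S^*,Y^*)=Q(S^*)$;*

(b) *efficient for* (VD);

(c′) *properly efficient, with bound $(p-1)c$, for each problem $(\mathrm{VD}_c)$ for which it is feasible.*

*Proof.* Part (a) is Theorem 3.1, and (b) follows from (a) and Theorem 4.1.

For (c′), let $(\lambda,T,Y)$ be feasible for $(\mathrm{VD}_c)$. Put $\omega_l=\lambda_lB_l(S^*,T)$ and $e_l=L_l(T,y^l)-Q_l(S^*)$, so that $\sum_l\omega_le_l\leqq0$ by (4.1). Suppose $e_i>0$. Then the smallest component $e_k$ is negative, and

$$\omega_ie_i\leqq(-e_k)\sum_{l\ne i}\omega_l\leqq(p-1)c\,\omega_i(-e_k).$$

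Divide by $\omega_i$. ∎

*Remark* 4.1. These two proofs use (B) only through the $B_i$-vexity of $L_i(\cdot,y^i)$ for dual feasible multipliers. If instead each sum $\sum_i\lambda_iL_i(\cdot,y^i)$ is $B$-vex, they hold with all $B_i$ replaced by $B$. Thus both variants of the hypothesis in [1, Remark 4.1] are covered.

THEOREM 4.3 (Strict Converse Duality). *Assume* (B). *Let $S^*$ be feasible for* (VP), *let $(\lambda,T,Y)$ be feasible for* (VD), *and suppose that $L(T,Y)=Q(S^*)$. If some $Q_i$, or some $Q_{ij}$ with $y_{ij}>0$, is strictly $B_i$-vex, then $d(S^*,T)=0$.*

*Proof.* Otherwise (4.2), with $S=S^*$, is strict for that $i$. Then (4.1) is strict, although its left side is zero. ∎

Equality of the objective values is not assumed in [1, Theorem 4.3]. Example 5.2 shows that it cannot be omitted.

## 5. COUNTEREXAMPLES

In all our examples $X=[0,1]$ with Lebesgue measure, $n=m=1$, $p=2$, and $s=\mu(S)$. If $\varphi$ is differentiable on $[0,1]$, then $S\mapsto\varphi(s)$ is differentiable, and its derivative is the constant function $\varphi'(s)$. This follows from $|\mu(R)-\mu(S)|\leqq d(R,S)$.

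EXAMPLE 5.1 (Failure of clause (c)). Let

$$Q_1(S)=s,\qquad Q_2(S)=-s,\qquad Q_{11}(S)=Q_{21}(S)=s-\tfrac12.$$

Condition (B) holds with $B_1=B_2\equiv1$. Take any $S^*$ of measure $a\in(0,\frac12]$. It is properly efficient with bound $1$. The choice $\hat S=\emptyset$ shows that it is regular and $2$-regular, so all the hypotheses of [1, Theorem 4.2] hold. If $a<\frac12$ it is also $1$-regular, as is seen by taking $a<\mu(\hat S)<\frac12$.

For $c\geqq1$, put

$$\lambda=(1,c),\qquad T=X,\qquad y_{11}=c-1,\qquad y_{21}=0.$$

The derivative of $\lambda_1L_1+\lambda_2L_2$ is $1+(c-1)-c=0$, so this point is feasible for (VD). Its value is $(\frac{c+1}2,-1)$. Compared with $Q(S^*)=(a,-a)$, the ratio of the gain in the first objective to the loss in the second is

$$\frac{c+1-2a}{2-2a}\longrightarrow\infty\qquad(c\to\infty).$$

Hence no dual solution with value $Q(S^*)$ is properly efficient, whatever multipliers are chosen.

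The point just constructed is feasible for $(\mathrm{VD}_c)$, and for $a=\frac12$ the ratio equals $c$. So the bound in (c′) is attained when $p=2$.

*Remark* 5.1. The proof of (c) in [1] fails in the order of its quantifiers. Improper efficiency supplies, for each weight vector, a dual point satisfying [1, (4.17)]. The weak duality result [1, Corollary 4.2] supplies, for each dual point, a weight vector satisfying the opposite inequality. These statements do not contradict each other.

EXAMPLE 5.2 (Failure of [1, Theorem 4.3]). Put $h_S(x)=\mu(S\cap[0,x])$ and $H(S)=\int_0^1h_S^2\,dx$. With $DH_S(\xi)=2\int_\xi^1h_S\,dx$, the remainder in Definition 2.1 is $\int_0^1(h_R-h_S)^2dx$. It is at most $d(R,S)^2$, and it is positive when $d(R,S)>0$. Thus $H$ is differentiable and strictly convex. Moreover $H(S)\leqq s$ and $H(X)-H(S)\leqq2(1-s)$. Let

$$Q_1(S)=s+H(S),\qquad Q_2(S)=-s,\qquad Q_{11}=Q_{21}\equiv-1.$$

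The set $S^*=X$ minimizes $Q_2$, and $Q_1(X)-Q_1(S)\leqq3[Q_2(S)-Q_2(X)]$. So $S^*$ is properly efficient. It is regular and $2$-regular, with $\hat S=\emptyset$.

The point $\lambda=(1,1)$, $T^*=\emptyset$, $Y=0$ is dual feasible and has value $(0,0)$. Every dual feasible point has $L_1\leqq2\mu(T)$ and $L_2\leqq-\mu(T)$, so this point is properly efficient with bound $2$. All the hypotheses of [1, Theorem 4.3] hold, yet $d(S^*,T^*)=1$.

## 6. SPECIAL CASES

One may also regard $\lambda$ as a fixed parameter of the dual. Write $(\mathrm{VD}^\lambda)$ for the resulting problem in the variables $(T,Y)$.

COROLLARY 6.1. *Under the hypotheses of Theorem* 4.2, *suppose that the ratios $B_k(S^*,T)/B_i(S^*,T)$ are bounded over all $i,k,T$. Then $(S^*,Y^*)$ is properly efficient for $(\mathrm{VD}^{\lambda^*})$. This applies whenever $B_1=\dots=B_p$, and in particular to convex programs.*

*Proof.* A single problem $(\mathrm{VD}_c)$ contains all the dual feasible points with $\lambda=\lambda^*$. Apply (c′). ∎

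Fixing $\lambda$ alone does not restore clause (c).

EXAMPLE 6.1. Let

$$\varphi(s)=\int_0^s\Big(1+\xi\cos\frac1{1-\xi}\Big)d\xi.$$

For $s<1$ we have $\varphi'(s)\geqq1-s>0$. Also $\varphi'(1)=1$, because an integration by parts shows that the oscillating term has integral $O(\eta^2)$ over $[1-\eta,1]$. Put

$$Q_1=\varphi(s),\qquad Q_{11}=\varphi(s)-\varphi(\tfrac12),\qquad Q_2=-s,\qquad Q_{21}=s-\tfrac12.$$

Write $r=\mu(R)$. Condition (B) holds, with equality in Definition 2.2, for $B_2\equiv1$ and

$$B_1(R,S)=\frac{\varphi'(s)(r-s)}{\varphi(r)-\varphi(s)}\quad(r\ne s),\qquad B_1(R,S)=1\quad(r=s).$$

The feasible sets are those with $s\leqq\frac12$, and $\frac12\leqq\varphi'\leqq\frac32$ on $[0,\frac12]$. So a set $S^*$ of measure $\frac14$ is properly efficient with bound $2$. It is regular and $2$-regular, with $\hat S=\emptyset$.

Fix any $\lambda>0$. For $q=1,2,\dots$, take $T_q$ of measure $t_q=1-1/((2q+1)\pi)$, so that $\varphi'(t_q)=1-t_q$. Put

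$$y_{11}=\frac{\lambda_2}{\lambda_1(1-t_q)}-1,\qquad y_{21}=0.$$

The derivative of $\lambda_1L_1+\lambda_2L_2$ vanishes at $T_q$, and $y_{11}\to\infty$. Hence these points are feasible for $(\mathrm{VD}^\lambda)$ when $q$ is large. Since $Q_{11}(T_q)\to\varphi(1)-\varphi(\frac12)>0$, we have $L_1\to\infty$, while $L_2=-t_q>-1$. Therefore no solution of $(\mathrm{VD}^\lambda)$ with value $Q(S^*)$ is properly efficient.

## 7. CONCLUSION

At a regular, properly efficient solution of a differentiable *n*-set program on a finite atomless space, one separation produces multipliers with strictly positive weights. Under (B), weak duality then gives an efficient dual solution with the same value. This proves every clause of [1, Theorem 4.2] except proper efficiency in the dual, and it does so without H-2. The remaining clause is false as stated. It holds in the restricted problems $(\mathrm{VD}_c)$ for all large $c$, and it holds for fixed weights when the ratios of the $B_i$ are bounded.
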